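# Slow escape from interior eigenvectors: a lower bound for the randomly started gradient flow of the generalized Rayleigh quotient

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the gradient flow of the Rayleigh quotient of a symmetric/positive-definite pencil $(A,B)$ of order $n$ on the ellipsoid $y^TBy=1$ with the Euclidean metric. This is the geometry of the truncated-CG trust-region eigensolver. Suppose that $B\succeq I$, that $\lambda_2-\lambda_1\ge\frac12$, and that $\|A\|$, $\|B\|$ and $\log n$ are at most $L$. If $A$ and $B$ commute, a Gaussian start brings the quotient below $\lambda_2$ in time $O(L)$ with high probability. We construct pencils on which, with probability at least $1-e^{-L}$, this takes longer than $\exp(L^c)$, where $c>0$ is an absolute constant. These pencils are finely tuned, and their order exceeds that time.

For the discrete trust-region method we prove a different, weaker statement. Given its parameters and a small $\delta$, there is a $3\times3$ pencil with $\operatorname{cond}(B)=O(\log(1/\delta))$ on which it comes within $\delta$ of a wrong eigenvector with probability $\Omega(1/\log(1/\delta))$.

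**Key words:** generalized eigenvalue problem, Rayleigh quotient, Riemannian gradient flow, random initialization, saddle point, trust-region, lower bound

## 1 Introduction

Consider the problem
$$Av=\lambda Bv,$$
with $A$ and $B$ real symmetric of order $n$ and $B$ positive definite. Let $\lambda_1\le\dots\le\lambda_n$ be its eigenvalues and $v_1,\dots,v_n$ corresponding $B$-orthonormal eigenvectors. The leftmost eigenvector minimizes $f(y)=y^TAy/y^TBy$, and $f$ has no other local minimum value.

For $B=I$, a single random vector is enough to deal with the saddle points of $f$. The power and Lanczos methods then need a number of steps that is logarithmic in $n$ [KW92], and Riemannian steepest descent also has global guarantees [AV22]. For general $B$, bounds logarithmic in $n$ are available if systems with $B$ are solved to sufficient accuracy [GJK+16].

Absil, Baker and Gallivan [ABG06] avoid such systems. They minimize $f$ on the ellipsoid $y^TBy=1$, equipped with the Euclidean metric, by a trust-region method. They prove that only the leftmost eigenvector is stable, report that it was found in all their random trials, and see no reason to single out $B=I$. This raises a quantitative question: in their geometry, is a random start as effective for a pencil as for a matrix?

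Later work leaves the question open. Stable-manifold arguments give saddle avoidance for gradient methods from almost every start, but no time bound [LPP+19, MB25]. The rates in [KN03, AKSV24] for convergence of preconditioned gradient eigensolvers to $v_1$ assume a good initial vector. General bounds that are polylogarithmic in the dimension use fresh randomness during the run [CB19, GR24, DJSB26].

On the negative side, Du et al. [DJL+17] built a smooth function on which randomly started gradient descent visits a chain of saddles, waiting a constant factor longer at each. Their mechanism is not available for pencils. It requires the direction of escape from a saddle to be stable at the earlier saddles. For a pencil, every lower eigenvector is an unstable direction at every higher one.

The purpose of this paper is to show that the answer for the gradient flow is nevertheless negative. No polynomial in $\log n$, $\|A\|$, $\|B\|$, $\|B^{-1}\|$ and $1/(\lambda_2-\lambda_1)$ bounds its running time from a Gaussian start (Theorem 3.1). We take from [DJL+17] the idea of a chain with multiplying waiting times. The way to obtain one is specific to the geometry of [ABG06]. Its orthogonal projector produces a shift that can leave the relevant part of the spectrum by a wide margin. We use such excursions to cancel, to high order, the components along all lower eigenvectors.

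The theorem concerns continuous time, and it does not exclude a bound polynomial in $n$. Theorem 4.1 shows that the same shift can mislead the discrete algorithm of [ABG06] in dimension three, when its maximal radius restricts the steps.

Section 2 describes the flow. Section 3 contains the main theorem and its proof. Links with the trust-region and Jacobi-Davidson methods are given in Section 4, and Section 5 concludes.

## 2 The flow

We scale the pencil so that $B\succeq I$. On $\mathcal M=\{y:y^TBy=1\}$ we then have $\|y\|\le1\le\|By\|$. Half the Riemannian gradient of $f$ is the orthogonal projection $g$ of $Ay$ onto $(By)^\perp$. The flow is
$$\dot y=-g=(\mu B-A)y,\qquad \mu=\mu(y)=\frac{y^TBAy}{y^TB^2y}.\tag{1}$$
We call $\mu$ the *shift*. For $B=I$ it equals $f$. A *Gaussian start* is $y(0)=\xi/\|\xi\|_B$ with $\xi$ standard normal.

Along a solution,
$$\dot f=-2\|g\|^2,\qquad \tfrac{d}{dt}\|y\|^2=2(\mu-f).\tag{2}$$
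If $(\lambda',\lambda'')$ contains no eigenvalue, expansion in the $v_i$ gives
$$\|g\|^2\ge g^TB^{-1}g\ge(\mu-f)^2+\max\{0,(f-\lambda')(\lambda''-f)\}.\tag{3}$$
In particular, $\int(\mu-f)^2\,dt$ is at most half the total decrease of $f$.

The letters $C,c$ denote absolute positive constants. The letter $\Pi$ denotes a quantity bounded by an absolute power of $2+\|A\|+\|B\|$. All three may change from line to line.

Let $x$ and $y$ be solutions for $(A,B)$ and $(A+A',B)$, and let $\bar\mu$ be the mean of their shifts. Since $(y-x)^TB(y+x)=0$,
$$\tfrac12\tfrac d{dt}\|y-x\|^2=(y-x)^T(\bar\mu B-A)(y-x)-(y-x)^TA'y.\tag{4}$$
The two shifts differ by at most $\Pi(\|y-x\|+\|A'\|)$.

Once the function $\mu(t)$ is given, (1) is linear. We call $\mu B-A$ the *generator*, write $\Phi(t,s)$ for the propagator, and put $\Phi(t)=\Phi(t,0)$. We use three elementary facts.

- $\log\|\Phi(t,s)\|$ is at most the integral over $[s,t]$ of the largest eigenvalue of the generator.
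- For a direct sum of pencils, $\mu(y)$ is the average of the blockwise shifts $\mu(y_j)$ with weights $\|B_jy_j\|^2$.
- For a Kronecker sum $(A_1\otimes I+I\otimes A_2,\ B_1\otimes I+I\otimes B_2)$, the propagator is $\Phi_1\otimes\Phi_2$.

**Lemma 2.1** *Consider a direct sum of two pencils, and write $y=(y_a,y_b)$ and $z=\|y_b\|$. Suppose that the first block has leftmost eigenvalue $\lambda$ and no eigenvalue in $(\lambda,\lambda+\frac12)$. Let $\mathcal S$ be the set of its normalized leftmost eigenvectors, and put $\mathcal E=f(y_a)-\lambda$.*

*(i) While $\mathcal E\le\frac14$ and $\|y_a\|_B\ge\frac12$,*
$$\dot{\mathcal E}\le-\mathcal E/4+\Pi z^4,\qquad |\mu-\lambda|+|f-\lambda|+\operatorname{dist}(y_a,\mathcal S)\le\Pi(\sqrt{\mathcal E}+z^2).$$

*(ii) Let the generator of the second block at $\lambda$ have largest eigenvalue $r\ge1$, with unit eigenvector $w$. Let $y(0)$ be the normalization of $(v,a_*w)$ with $v\in\mathcal S$, and put $a=a_*e^{rt}$. While $0<a\le1/\Pi$,*
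$$\|y_a-v\|+|\mu-\lambda|+\|y_b/a-w\|\le\Pi a^2 .$$

*Proof.* (i) We have $|\mu-\mu(y_a)|\le\Pi z^2$. Hence $y_a/\|y_a\|_B$ solves the flow of the first block up to a tangent error of size $\Pi z^2$. With $g_a$ the gradient term of that flow, $\dot{\mathcal E}\le-\|g_a\|^2+\Pi z^4$, and (3) gives $\|g_a\|^2\ge\mathcal E/4$. The distance from $y_a/\|y_a\|_B$ to $\mathcal S$ is at most $2\sqrt{\mathcal E}$, which gives the second bound.

(ii) While $z\le2a$, part (i) gives $\mathcal E\le\Pi a^4$, and so the first two terms are at most $\Pi a^2$. The vector $e^{-rt}y_b$ has a negative semidefinite generator that annihilates $w$, up to a perturbation of integral at most $\Pi a^2$. This bounds the third term and shows that $z\le2a$ persists. $\square$

## 3 Convergence analysis

**Theorem 3.1** *Call a pencil $L$-regular if*
$$n\le e^L,\qquad\|A\|\le L,\qquad I\preceq B\preceq LI,\qquad\lambda_2-\lambda_1\ge\tfrac12.$$
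*Let $y$ solve (1) from a Gaussian start. There are absolute constants $C,c>0$ such that the following holds for all large $L$.*

*(i) For every $L$-regular pencil with $AB=BA$, with probability at least $1-e^{-L}$, we have $f(y(t))\le\lambda_1+CL/t$ for all $t>0$.*

*(ii) There is an $L$-regular pencil for which, with probability at least $1-e^{-L}$,*
$$f(y(t))>\lambda_2\qquad\text{for all }0\le t\le\exp(L^c).$$

The delay in (ii) is not due to flat saddles. At an eigenvector with eigenvalue $\lambda>\lambda_1$, the direction $v_1$ is tangent and $v_1^T(A-\lambda B)v_1\le-\frac12\|v_1\|^2$.

*Proof of (i).* Here $Bv_1=b_1v_1$ with $b_1\ge1$. The coordinate $c_1=v_1^TBy$ satisfies $\dot c_1=b_1(\mu-\lambda_1)c_1$ and $|c_1|\le1$. By (2),
$$t\,(f(y(t))-\lambda_1)\le\int_0^t(f-\lambda_1)\le\tfrac12+\log(1/|c_1(0)|).$$
For a Gaussian start, $|c_1(0)|\ge e^{-L}/\sqrt{nL}$ with probability at least $1-e^{-L}$. $\square$

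The rest of this section proves (ii). The pencil is a direct sum of blocks numbered $0,\dots,m$, and the flow rests at the leftmost eigenvalue of each in turn. Block $j$ contains an *engine*, which emits a pulse in the shift when the flow enters that block. Every later block contains many tensor copies of a *filter* whose propagator is annihilated by this pulse. A long rest makes the next pulse very accurate, and an accurate pulse makes the next rest much longer.

We use integer parameters
$$m\ll b\ll\beta\ll S\ll K\ll R\ll\Lambda\ll t_0 .$$
Each is the preceding one raised to a fixed, sufficiently large power, and $m\to\infty$. All are therefore polynomial in $m$. Put
$$\eta=e^{-S},\qquad T=K/\beta+10S,\qquad T^*=2^m.$$

### 3.1 The engine

For a level $\ell\in[-3m,0]$, let
$$B_e=\begin{pmatrix}1&0\\0&b\end{pmatrix},\qquad A_e=(\ell+\tfrac12)B_e-\frac{\sqrt b}2\begin{pmatrix}0&1\\1&0\end{pmatrix}.\tag{5}$$
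This pencil has eigenvalues $\ell$ and $\ell+1$. For $q\in\mathbb R^2$ put $\zeta=\sqrt b\,q_2/q_1$. Under a shift $\mu=\ell+\frac12+\nu$,
$$\dot\zeta=\tfrac12(b-\zeta^2)+(b-1)\nu\zeta .\tag{6}$$
Whatever the shift, the vector field points strictly into the set $\{q_1q_2\ge0\}$ at its nonzero boundary points. If the shift is that of $q$ itself, then
$$\nu=\nu_e(\zeta):=-\frac{(1+b)\zeta}{2(1+b\zeta^2)},\qquad\dot\zeta=\frac{b(1-\zeta^4)}{2(1+b\zeta^2)}.\tag{7}$$
The maximum of $\nu_e$ is $H=(1+b)/(4\sqrt b)\gg m$.

Along the solution of (7) with $\zeta(T)=-\frac1{10}$, define the *pulse* $\sigma(t)=\nu_e(\zeta(t))-H+1$. It is positive exactly on an interval $(t_-,t_+)\subset(T,T+1)$, where it rises to $1$ and then falls.

With $\alpha=-\sqrt b\,\zeta$ we have $1-\sigma=H(\alpha-1)^2/(1+\alpha^2)$. Where $\sigma\ge-1$, it follows that $|\alpha-1|=O(b^{-1/4})$ and $\dot\alpha\sim-b^{3/2}/4$. The pulse is thus asymptotically a parabola of width of order $b^{-7/4}$. In particular, $\Sigma:=\int\sigma_+\asymp b^{-7/4}$, the mean $\bar\sigma$ of $\sigma$ on $(t_-,t_+)$ tends to $\frac23$, and $|\dot\sigma|\ge1$ where $|\sigma|\le\frac12$.

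The pulse is slightly asymmetric. Let $Q_-$ and $Q_+$ be the integrals of $(\bar\sigma-\sigma)_+$ over the rising and falling parts of $(t_-,t_+)$. A level attained at $\alpha>1$ on the way up is attained at $1/\alpha$ on the way down. The speed $|\dot\sigma|$ is proportional to $|\alpha^2-1|(1-\alpha^4/b^2)/(1+\alpha^2)^3$, so it is at least $\alpha^4$ times larger on the way down. Hence $Q_-\ge(1+cb^{-1/4})Q_+$, and
$$Q_--Q_+\ge cb^{-2}.\tag{8}$$

To fire the pulse, the flow must be steered into the region $\zeta<0$. We add a third coordinate for this purpose. An *engine of level $\ell$* is a pencil
$$A=\begin{pmatrix}(\ell+2)\beta&-\eta d^T\\-\eta d&A_e\end{pmatrix},\qquad B=\begin{pmatrix}\beta&0\\0&B_e\end{pmatrix},\qquad d\in\mathbb R^2,\ \|d\|=1,$$
in coordinates $(p,q)$. Its eigenvalues are within $\eta$ of $\ell$, $\ell+1$ and $\ell+2$. Its generator is $\preceq\beta^2I$ at all shifts $\mu\le\sqrt b$. Its *threshold* is $h=\ell+H-\frac12$.

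**Lemma 3.2** *Consider the direct sum of an old block and an engine of level $\ell$. The old block is either the scalar pencil $(\ell+3,1)$ or a given engine of level $\ell+3$. Take $v,r,w$ as in Lemma 2.1(ii), with the first entry of $w$ positive, and start the flow at the normalization of $(v,e^{-K}w)$. The vector $d$ of the new engine can be chosen so that, for all $t\ge0$,*
$$\bigl|\max\{\mu-h,-1\}-\max\{\sigma,-1\}\bigr|\le e^{-S/2}.\tag{9}$$
*Moreover, $f-\lambda_1\le e^{-(t-T-1)/2}$ for $t\ge T+1$, and the largest eigenvalue $\omega$ of the generator satisfies $\int_0^\infty\omega_+\le K+S^2$.*

*Proof.* Translate so that $\ell=0$. In this proof $\Pi$ is a power of $\beta$. Write the solution as $(o,p,q)$, so that
$$\dot p=\beta(\mu-2)p+\eta d^Tq,\qquad\dot q=(\mu B_e-A_e)q+\eta pd.$$
Steps 1–3 hold for every $d$.

*Step 1: departure.* Let $a_1=\beta^{-C}$ with $C$ large, and define $t_1$ by $e^{-K+rt_1}=a_1$. Since $r=\beta(1+O(\eta))$, we have $|t_1-K/\beta|\le1$. By Lemma 2.1(ii), $\mu=3+o(1)$ on $[0,t_1]$ and $3-f(t_1)\ge a_1^2$. On that interval the growth rate of $p$ exceeds that of $q$ by at least $\beta/2$. So $\|q\|/p$ remains $O(\eta)$, and $\|q(t_1)\|\le C\eta a_1$.

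By (2) and (3), $f\le\frac52$ after a further time $O(\log\beta)$. The growth rate of $\|o\|$ is at most $f-3+\eta+\beta|\mu-f|$. Using $\beta|\mu-f|\le\frac18+2\beta^2(\mu-f)^2$ and (3), we get
$$\|o(t)\|\le\exp(C\beta^2-(t-t_1)/4)\qquad(t\ge t_1).\tag{10}$$

*Step 2: growth of $q$.* Let $t_2$ be the first time after $t_1$ at which $\|q\|=a_1^2$. Consider $t=t_1+u\le\min\{t_2,t_1+3S\}$. Since $3-f\le\beta p^2+3\|q\|_{B_e}^2+O(\eta)$, we have $\beta p^2\ge(3-f)/2\ge a_1^2/2$. The equation for $p$ then gives
$$\chi(t):=\int_{t_1}^t(\mu-2)=O(\beta^{-1}\log\beta).$$
If $u\ge\beta^{-1/2}$ and $f(t)\ge\frac52$, then (2), (3) and Cauchy–Schwarz give $3-f(t)\ge\frac2u\bigl(\int_{t_1}^t(f-\mu)\bigr)^2\ge\frac25u$. In all cases, therefore,
$$\beta p^2\ge\tfrac15\min\{u,1\}\qquad(u\ge\beta^{-1/2}).$$

Put $\tilde q=e^{-\chi B_e}q$ and $G=2B_e-A_e$, so that $I\preceq G\preceq2bI$. Then
$$\dot{\tilde q}=(G+O(\beta^{-1/2}))\tilde q+\eta p\,(d+O(\beta^{-1/2})).$$
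Let $\Psi$ be the propagator of the homogeneous equation. It satisfies $\|\Psi(t_1,t)\|\le e^{-u/2}$ and $\|\Psi(t_1,t)-e^{-Gu}\|\le C\beta^{-1/2}ue^{-u/2}$. Since $\sqrt\beta\,p\le1$, variation of constants gives, for $u\ge1$,
$$d^T\Psi(t_1,t)\tilde q(t)\ge\eta\beta^{-1/2}\Bigl(\int_0^u\sqrt\beta\,p(t_1+s)e^{-2bs}ds-C\beta^{-1/2}\Bigr)-C\eta a_1\ge\eta/\beta.$$
The last inequality holds because the integral is at least $cb^{-3/2}$. Thus $\|\tilde q\|\ge e^{u/2}\eta/\beta$. Also $\|\tilde q\|\le C\eta e^{3bu}$. It follows that $\sqrt S\le t_2-t_1\le3S$.

*Step 3: decay of $p$.* By (10), $f(t_2)\le2-a_1^4/2$. Consequently $\|q\|\ge1/\Pi$ for all $t\ge t_2$, and $f\le\frac32$ after a further time $O(\log\beta)$. The argument for (10) now gives $|p|\le e^{C\beta^2}(e^{-(t-t_2)/4}+\eta)$. Hence
$$\|o\|+|p|\le e^{-3S/4}\qquad(t\ge T).\tag{11}$$

*Step 4: choice of $d$.* The map $d\mapsto q(T)/\|q(T)\|$ of the unit circle is continuous and odd, so it is onto. Choose $d$ with $\zeta(T)=-\frac1{10}$.

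By (11), equations (7) hold after time $T$, while $|\zeta|\le1$, with errors at most $e^{-S}$. The slope $\zeta$ crosses zero before time $T+1$, and $q_1q_2\ge0$ afterwards. This proves (9) for $t\ge T$. It also gives $f(T+1)\le\frac12+o(1)$, so (3) gives the stated decay of $f$.

*Step 5: there is no earlier pulse.* We show that $\mu\le7$ on $[t_1,T]$.

On $[t_1,t_1+\sqrt S]$ the solution is within $\eta e^{\Pi\sqrt S}$ of a solution with $\eta=0$ in both blocks and $q=0$. In that system the $2\times2$ part of the old block, if present, has entries of equal sign at all times. So every blockwise shift is at most $5$.

After time $t_1+\sqrt S$, the component $o$ is negligible by (10). Thus $\mu\le3$ until $t_2$, and afterwards
$$\nu=\mu-\tfrac12\le\max\{\tfrac32,\nu_e(\zeta)\}+1/\beta .$$
After $t_2$ the coupling perturbs the direction of $q$ at a rate at most $\Pi\eta$. By (6) and (7), $\zeta$ therefore increases strictly whenever it lies in $[-\frac1{10},0]$. Also, $q$ cannot leave $\{q_1q_2\ge0\}$. Since $\zeta(T)=-\frac1{10}$, we must have $\zeta\le-\frac1{10}$ on $[t_2,T]$, and there $\nu_e\le6$. This completes (9).

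Finally, $\int\omega_+$ is at most $K$ on $[0,t_1]$ by Lemma 2.1(ii), at most $11S\beta^2$ on $[t_1,T+1]$, and at most $\Pi$ afterwards by Lemma 2.1(i). $\square$

### 3.2 The filter

From here on, $\Pi$ denotes a quantity bounded by an absolute power of $\Lambda$.

**Lemma 3.3** *Let $0\le h\le\sqrt b$. Let $\mu$ be a continuous function on $[-T^*,\infty)$ that satisfies (9) on $[0,K]$, with $e^{-S/3}$ on the right, and is at most $h-\frac12$ elsewhere. There are symmetric $3\times3$ matrices $A_F$ and $B_F\succeq0$, of norm at most $\Lambda^2$, with the following properties.*

*(a) Up to a coupling term in $A_F$ of norm $\varepsilon\le e^{-R}$, the generator at any shift $\le h-\frac12$ is $\operatorname{diag}(0,G)$ with $G\preceq-\frac\Lambda3I$. At any shift $\le\sqrt b$, the generator is $\preceq\Lambda^2I$.*

*(b) Under the given $\mu$, we have $\|\Phi(K+\tau,-\tau)\|\le e^{\Pi-\tau}$ for $0\le\tau\le T^*$.*

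*Proof.* Put $V(s)=\int_{t_-}^s(\sigma-\bar\sigma)$. On $[t_-,t_+]$ it has minimum $-Q_-$ and maximum $Q_+$, and $V(t_+)=0$. Let
$$\gamma=4\Big/\int_{t_-}^{t_+}e^{-RV}\le CRe^{-RQ_-},\qquad e=\tfrac1{\sqrt2}(1,-1)^T.$$
Define the filter by its generator:
$$\mu B_F-A_F=\begin{pmatrix}0&\varepsilon e^T\\\varepsilon e&G\end{pmatrix},\quad G=\Lambda(\mu-h)I+G_0,\quad G_0=\begin{pmatrix}0&\gamma\\\gamma&R(\mu-h-\bar\sigma)\end{pmatrix}.$$
Property (a) holds for every $\varepsilon\le e^{-R}$. Let $\Psi$ and $\Psi_0$ be the propagators of $G$ and $G_0$. The error in (9) is harmless below, because $\Pi e^{-S/3}\to0$.

*Step 1: a negative kernel.* Expand $\Psi_0(t_+,t_-)$ in powers of $\gamma$. The term of order zero tends to $I$. In the first-order term, the $(2,1)$ entry tends to $4$, and the $(1,2)$ entry is $O(\gamma e^{RQ_+})$. Since $\int(\sigma-\bar\sigma)_+=Q_-+Q_+$, the higher terms total $O(\gamma^2e^{R(Q_-+Q_+)})$. By (8),
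$$\Psi_0(t_+,t_-)=\begin{pmatrix}1&0\\4&1\end{pmatrix}+o(1).$$
Hence $e^T\Psi_0(t,s)e\le-\frac12$ on the square $|s-t_-|,|t-t_+|\le R^{-2}$.

Now let
$$J=\iint_{0<s<t<K}e^T\Psi(t,s)e=\iint_{0<s<t<K}e^{\Lambda\int_s^t(\mu-h)}\,e^T\Psi_0(t,s)e .$$
The subsquare of half-width $1/\Lambda$ contributes at most $-c\Lambda^{-2}e^{\Lambda\Sigma}$, and the rest of the square contributes negatively. Outside the square, $\int_s^t(\mu-h)\le\Sigma-cR^{-4}$, while $\|\Psi_0\|\le e^R$. As $\Lambda\gg R$,
$$J\le-c\Lambda^{-2}e^{\Lambda\Sigma}.$$

*Step 2: exact cancellation.* For a solution $(u_0,u)\in\mathbb R\times\mathbb R^2$, the slope $\psi=u/u_0$ satisfies $\dot\psi=G\psi+\varepsilon e-\varepsilon(e^T\psi)\psi$. Outside $[0,K]$ this equation preserves $\|\psi\|\le\varepsilon$. Let $\psi^-$ be its solution with $\psi^-(-T^*)=0$. Let $\psi^+$ be the corresponding slope for the adjoint equation, run backwards from $\psi^+(K+T^*)=0$. Define the continuous function
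$$\mathcal A(\varepsilon)=(1,\psi^+(K)^T)\,\Phi(K,0)\,(1,\psi^-(0)^T)^T .$$

Expand $\Phi(K,0)$ in powers of $\varepsilon$. A product of norms of $\Psi$ over disjoint subintervals of $[0,K]$ is at most $Ce^{\Lambda\Sigma+R}$. The norms of $\Psi(K,s)$ and $\Psi(t,0)$ are at most $e^R$, because $\mu\le h-\frac12$ on $[0,1]\cup[K-1,K]$. Therefore
$$\mathcal A(\varepsilon)=1+\varepsilon^2J+O(\varepsilon^2Ke^R)+O(\varepsilon^4K^4e^{\Lambda\Sigma+R}).$$
This equals $1$ at $\varepsilon=0$ and is negative at $\varepsilon=\Lambda^2e^{-\Lambda\Sigma/2}\le e^{-R}$. Fix $\varepsilon$ at a zero between these values.

*Step 3: decay.* Take any solution of unit norm at time $-\tau$. The vector $u-u_0\psi^-$ has generator $G-\varepsilon\psi^-e^T$. So the value of the solution at time $0$ is $u_0(1,\psi^-(0))+O(e^{-\Lambda\tau/4})$, with $|u_0|\le e^{\varepsilon\tau}$.

Since $\mathcal A=0$, the solution through $(1,\psi^-(0))$ is orthogonal to $(1,\psi^+(t))$ on $[K,K+T^*]$. There it satisfies $|u_0|\le\varepsilon\|u\|$, so it decays at rate at least $\Lambda/4$. Together with $\|\Phi(K,0)\|\le e^\Pi$, this proves (b). $\square$

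### 3.3 The pencil

Put $K_{i,i+1}=K$, and $K_{ij}=SK$ for $j\ge i+2$. Block $0$ is the scalar pencil $(0,1)$. For $1\le j\le m$, let $E_j$ be the engine of level $-3j$ given by Lemma 3.2, with $E_{j-1}$ (or block $0$) as the old block. Its threshold is $h_j=H-\frac12-3j\ge4$.

Block $j$ is the Kronecker sum of $E_j$ and of $K_{ij}$ copies of a filter $F_i$ with threshold $h_i$, for each $1\le i<j$. We construct the filters by induction. Suppose that $F_1,\dots,F_{j-1}$ are known, so that blocks $j-1$ and $j$ are defined.

Dropping the couplings $\varepsilon$ changes $A$ by at most $\Pi e^{-R}$. The subspace in which every filter is in its first coordinate then becomes invariant and carries the engine. On its orthogonal complement, the generator is negative definite at all shifts $\le3$. Hence block $j$ has a simple leftmost eigenvalue $\lambda^{(j)}=-3j+O(\eta)$, with normalized eigenvector $v^{(j)}$. Its next eigenvalue is $-3j+1+O(\eta)$.

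At the shift $\lambda^{(j-1)}$, the generator of each factor of block $j$ has a largest eigenvalue separated from the others by at least $1$. The sum $r_j$ of these eigenvalues is $\beta+O(\beta\eta)$. Let $w_j$ be the tensor product of the corresponding unit eigenvectors.

The *reference orbit* $x_j$ is the solution in the sum of blocks $j-1$ and $j$ that starts at time $-T^*$ from the normalization of $(v^{(j-1)},e^{-K-r_jT^*}w_j)$. Denote its shift by $\mu_j$. Lemma 2.1(ii) gives
$$\|x_j(s)-(v^{(j-1)},e^{-K+r_js}w_j)\|+|\mu_j(s)-\lambda^{(j-1)}|\le\Pi e^{-2K+2r_js}\qquad(s\le0).\tag{12}$$

On $[0,K]$, compare $x_j$ with the orbit of Lemma 3.2, which is a solution when the couplings $\varepsilon$ are dropped. The shift of that orbit stays below $h_j+2\le h_i-1$ for all $i<j$, so the filters add nothing to $\omega$. By (4) and Gronwall's inequality, the two orbits stay within
$$\Pi(e^{-2K}+e^{-R})e^{K+S^2}\le e^{-K/2}$$
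of each other. In particular, $f(x_j(K))-\lambda^{(j)}\le e^{-K/3}$. By (3) and Lemma 2.1(i),
$$|\mu_j(s)-\lambda^{(j)}|+\operatorname{dist}(x_j(s),\pm v^{(j)})\le\Pi e^{-s/6}\qquad(s\ge K).\tag{13}$$
Thus $\mu_j$ satisfies the hypotheses of Lemma 3.3 with $h=h_j$. That lemma defines $F_j$.

Let $n_m$ be the order of block $m$, and put $N=16n_m$. The final pencil is the direct sum of $N_j$ copies of block $j$, where
$$N_0=\lceil Ne^{2SKt_0}\rceil,\quad N_1=\lceil Ne^{2(S-1)Kt_0}\rceil,\quad N_2=\dots=N_{m-1}=N,\quad N_m=1 .$$
We have $B\succeq I$, $\lambda_1=\lambda^{(m)}$ and $\lambda_2=\lambda_1+1+O(\eta)$. The quantities $\|A\|$, $\|B\|$ and $\log n$ are at most $m^{C}$. Given $L$, take $m=\lfloor L^{1/C}\rfloor$. It remains to prove that $f>\lambda_2$ up to time $T^*=2^m$.

### 3.4 The trajectory

Write $y=(y_0,\dots,y_m)$, where $y_j$ is a matrix with $N_j$ columns, measured in the Frobenius norm. Put $k_0\equiv t_0$, and $k_i(t)=-\log\|\Phi_{F_i}(t)\|$ for $i\ge1$.

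A $k\times N'$ standard normal matrix with $k\le N'$ has all its singular values within $\sqrt k+u$ of $\sqrt{N'}$, except with probability $2e^{-u^2/2}$ [DS01, Theorem II.13]. So, outside an event of probability $2(m+1)e^{-N/32}\le e^{-L}$, the blocks $j<m$ of $\xi$ have singular values in $[\frac12\sqrt{N_j},2\sqrt{N_j}]$, and block $m$ has norm at most $\sqrt N$. We assume this from now on. The rest of the argument is deterministic.

By the tensor structure, for $1\le j<m$,
$$\log\|y_j(t)\|=\log\|\Phi_{E_j}(t)\|-\sum_{0\le i<j}K_{ij}k_i(t)+O(\Pi).\tag{14}$$
For $j=m$ the same holds with $\le$.

Call the shift *tame* on $[0,t]$ if $\mu\le\sqrt b$ there, and $\mu\le1$ outside a set of measure $mK$. In that case, for $s\le t$ and $t\ge t_0$, Lemma 3.3(a) and the bound on the engine's generator give
$$\|\Phi_{E_j}(t,s)\|\le e^{\beta^2(t-s)},\qquad\|\Phi_{F_i}(t,s)\|\le e^{t/\Lambda^2}.\tag{15}$$
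In particular, $k_i(t)\ge k_i(s)-t/\Lambda^2$. Errors of this size, summed over all factors, are $O(t/\Lambda)$, and so are the terms $O(\Pi)$ in (14).

The engines, unlike the filters, cannot be annihilated.

**Lemma 3.4** *If $t\ge t_0$ and $f(y(t))\ge\lambda^{(j)}-\Lambda^{-2}$, then $\log\|\Phi_{E_{j+1}}(t)\|\ge\beta t-O(t/\Lambda)$.*

*Proof.* Let $\ell=-3(j+1)$, and follow the solution of the linear equation for $E_{j+1}$ with $(p,q)(0)=(1,0)$. The slope $\psi=q/p$ satisfies
$$\dot\psi=\bigl(\mu B_e-A_e-\beta(\mu-\ell-2)I\bigr)\psi+\eta d-\eta(d^T\psi)\psi .$$
On $[0,t]$ we have $f\ge\ell+\frac{11}4$. The largest eigenvalue of the matrix in parentheses is therefore at most
$$-\beta/2+2\beta|\mu-f|\le-1+4\beta(\mu-f)^2.$$
Since $f(y(0))\le1$, (3) gives $\int(\mu-f)^2\le2m$. So that matrix has a propagator bounded by $e^{8m\beta-(s'-s)}$ on any subinterval $[s,s']$. As $\eta e^{8m\beta}\to0$, the bound $\|\psi\|\le1$ persists. Hence $\log p(t)\ge\beta\int_0^t(\mu-\ell-2)-\eta t$. By (2), $\int_0^t\mu\ge\int_0^tf-\frac12$, and the claim follows. $\square$

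We prove by induction that, unless the theorem has already been established, there is a time $\tau_j\ge2^jt_0$ with the following properties.

- (A) At time $\tau_j$, both $f(y_j)-\lambda^{(j)}$ and the norms of the other blocks are at most $e^{-\Lambda}$.
- (B) $k_j(\tau_j)\ge\tau_j/S^3$.
- (C) On $[0,\tau_j]$ we have $\mu\le\sqrt b$, and $\mu\le1$ outside a set of measure $jK$.

For $j=0$, take $\tau_0=t_0$. While $\mu\le1$ and $t\le t_0$, (14) bounds the blocks other than $0$ by $e^{-Kt_0/2}$. So $\mu$ stays near $0$, and (A)–(C) hold.

Now assume (A)–(C) for some $j\le m-1$. Let $\hat t\le\infty$ be the first time after $\tau_j$ at which $\|y_{j+1}(t)\|\ge e^{-t/S}$.

*Step 1: the rest is long.* Consider $t\in[\tau_j,\hat t\,]$, and assume provisionally that up to time $t$
$$|\mu-\lambda^{(j)}|\le\Lambda^{-2},\qquad|f-\lambda^{(j)}|\le\Lambda^{-2},\qquad\|y_j\|_B\ge\tfrac12.\tag{16}$$
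The shift is then tame. By (14), (15) and (B), every $l>j$ satisfies
$$\log\|y_l(t)\|\le2\beta^2t-K\tau_j/S^3.$$
This is at most $-t$ when $t\le S^3\tau_j$.

Next let $t\ge S^3\tau_j$ and $l\ge j+2$. We show that again $\|y_l\|\le e^{-t}$. If $j\ge1$, then (16) gives $\log\|\Phi_{E_j}(t)\|\le\beta^2\tau_j+O(t/\Lambda)$. Since block $j$ is dominant, (14) gives
$$SK\sum_{i<j}k_i(t)\le S\beta^2\tau_j+O(St/\Lambda)\le t .$$
For $j=0$ this sum is empty. Apply (14) to block $j+1$, using $\|y_{j+1}\|\le1$ and Lemma 3.4. The result is $Kk_j(t)\ge t$. Subtracting (14) for block $j+1$ from (14) for block $l$ now gives
$$\log\|y_l(t)\|\le\beta^2t-(S-1)Kk_j(t)+O(t/\Lambda)\le-t .$$

Under (16), the blocks $l<j$ decay at rate at least $1$. All the blocks other than $j$ thus have total norm at most $m\,e^{-\Lambda-(t-\tau_j)}+2e^{-t/S}$. Lemma 2.1(i) gives
$$|\mu-\lambda^{(j)}|+|f-\lambda^{(j)}|+\operatorname{dist}(y_j,\mathcal S)\le\Pi\bigl(e^{-\Lambda/2-(t-\tau_j)/8}+e^{-2t/S}\bigr),\tag{17}$$
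where $\mathcal S=\{v^{(j)}\otimes e':\|e'\|=1\}$. This improves on (16). So (16) holds on all of $[\tau_j,\hat t\,]$, and $\hat t\ge S^3\tau_j$.

Since $\lambda^{(j)}>\lambda_2+1$, the theorem follows if $\hat t\ge T^*$. This is certainly the case when $j=m-1$. Assume then that $j\le m-2$ and $\hat t<T^*$. From now on write $t=\hat t$ and $a=e^{-t/S}$.

*Step 2: the departure is accurate.* By (17), $|\mu-\lambda^{(j)}|\le\Pi a$ on $[t/2,t]$. Take any factor of block $j+1$. Let $\varrho$ and $w$ be the largest eigenvalue and corresponding unit eigenvector of its generator at $\lambda^{(j)}$. Then
$$e^{-\varrho t/2}\Phi(t,t/2)=ww^T+O(\Pi ta).$$
We claim that $e^{\varrho t/2}\|\Phi(t/2)\|\le a^{-1/4}\|\Phi(t)\|$.

- For the engine, (15) and (16) give $\log\bigl(e^{\varrho t/2}\|\Phi(t/2)\|\bigr)\le\beta t+\beta^2\tau_j+O(t/\Lambda)$. The claim follows from Lemma 3.4 and $\tau_j\le t/S^3$.
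- For a filter $F_i$, the same logarithm is $O(t/\Lambda)$. Also, (14) and $\|y_{j+1}\|=a$ give $k_i(t)\le2\beta^2t/K\ll t/S$.

Every factor thus satisfies $\|(I-ww^T)\Phi(t)\|\le\Pi ta^{3/4}\|\Phi(t)\|$. Summing over the factors gives the same bound for the propagator of the whole block, with $w=w_{j+1}$. The singular values of $y_{j+1}(0)$ are comparable, so the part of $y_{j+1}(t)$ orthogonal to $w_{j+1}$ has norm at most $e^\Pi ta^{7/4}$. Together with (17), this gives unit vectors $e',e''$ such that
$$\|y(t)-(v^{(j)}\otimes e',\ a\,w_{j+1}\otimes e'')\|\le a^{3/2}.\tag{18}$$

*Step 3: the flow follows the reference orbit.* Embed $x_{j+1}$ in the full space by means of $e'$ and $e''$. Define $s_a<0$ by $e^{-K+r_{j+1}s_a}=a$, and put $\tau=t/S^2$. Then $\tau\le|s_a|\le T^*$. Compare $y(t+s-s_a)$ with $x_{j+1}(s)$ for $s\in[s_a,K+\tau]$, an interval of length at most $t/S$. Let $D$ be their distance. By (12) and (18), $D(s_a)\le2a^{3/2}$.

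While $D\le a^{1/4}$, the shift is within $\Pi a^{1/4}$ of $\mu_{j+1}$. It is therefore tame, and it exceeds $1$ only for $s\in[0,K]$. By (15) and Step 1, the blocks other than $j$ and $j+1$ have total norm at most $e^{-t/2}$.

Let $\omega$ be the largest eigenvalue of the generator of blocks $j$ and $j+1$ at $\mu_{j+1}(s)$. By (12) and (13), $\int\omega_+\le\log(1/a)+\Pi$. Identity (4) gives
$$\tfrac d{ds}D^2\le2(\omega_++\Pi a^{1/4})D^2+\Pi e^{-t}.$$
Hence $D\le e^\Pi a^{1/2}\le a^{1/3}$ on the whole interval. Let $\tau_{j+1}\in[t,2t]$ be the time corresponding to its end. Property (C) holds for $j+1$, and (A) follows from (13).

*Step 4: the next filter is annihilated.* Consider the window $s\in[-\tau,K+\tau]$. The actual and reference propagators of $F_{j+1}$ are both bounded by $e^{2t/\Lambda^2}$ on its subintervals, and the two shifts differ by at most $\Pi a^{1/3}$. By variation of constants and Lemma 3.3(b), the actual propagator across the window has norm at most
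$$e^{\Pi-\tau}+a^{1/4}\le e^{-\tau/2}.$$
With (15), this gives $k_{j+1}(\tau_{j+1})\ge\tau/2-O(t/\Lambda)\ge\tau_{j+1}/S^3$, which is (B).

This closes the induction and proves Theorem 3.1(ii). $\square$

## 4 Links with other methods

### 4.1 The truncated-CG trust-region method

The method of [ABG06], with the Newton model, applies CG to $2g^Ts+s^T(A-fB)s$ on $(By)^\perp$, starting along $-g$. The inner iteration moves to the boundary $\|s\|=\Delta_k$ if it would cross it or meets nonpositive curvature. Otherwise it stops when the residual is at most $\|g\|\min\{\|g\|^\theta,\kappa\}$. The candidate iterate is $(y+s)/\|y+s\|_B$.

The ratio of actual to predicted decrease is $1/(1+s^TBs)$ [BAG08]. So steps with $s^TBs<\frac13$ are accepted, and those on the boundary double the radius, up to a maximum $\bar\Delta$.

The exact cancellations of Section 3 need not survive discretization, and we do not claim Theorem 3.1 for this method. A simpler effect of the shift does survive.

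**Theorem 4.1** *Fix $\theta>0$, $\kappa\in(0,1)$ and $0<\Delta_0<\bar\Delta$. There is $c_0>0$ with the following property. For every small $\delta>0$ there is a $3\times3$ pencil with*
$$\operatorname{cond}(B)+\frac{\lambda_3-\lambda_1}{\lambda_2-\lambda_1}\le\frac{\log(1/\delta)}{c_0}$$
*on which, from a Gaussian start, the method produces an iterate within $B$-distance $\delta$ of $\pm v_2$ with probability at least $c_0/\log(1/\delta)$.*

At such an iterate, $\|Ay-fBy\|_{B^{-1}}\le\delta(\lambda_3-\lambda_1)$. A residual test at that tolerance therefore stops the method without finding $\lambda_1$.

*Proof.* Constants may now depend on the parameters. Take (5) with $\ell=0$ and $b=4$, and put $x=1-\zeta$. Near its leftmost eigenvector, (7) gives
$$\|g\|=\gamma_1|x|(1+O(x)),\qquad\mu=-\gamma_2x(1+O(x)),\tag{19}$$
with $\gamma_1,\gamma_2>0$. For small $\Delta$, let
$$b_1=\gamma_1/(\gamma_2\Delta),\qquad A=\operatorname{diag}(-1,A_e),\qquad B=\operatorname{diag}(b_1,B_e).$$
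The eigenvalues are $-1/b_1$, $0$ and $1$. The pencil of the theorem is this one multiplied by $(\Delta/\bar\Delta)^2$. Equivalently, we use $(A,B)$ with maximal radius $\Delta$, and the inner tolerance shrinks at most by the factor $(\Delta/\bar\Delta)^\theta$.

Let $u$ be the first coordinate of the iterate. A step $s=-\tau g$ multiplies $u$ by $1+\tau(1+\mu b_1)$, and normalization does not increase $|u|$.

Fix a small constant $\epsilon$. With probability at least $c\Delta$, the start satisfies $x\in[\epsilon/2,\epsilon]$ and $|u|\le\epsilon/b_1$. While $\Delta/\epsilon\le x\le\epsilon$ and $|u|\le\epsilon/b_1$, the formulas (19) hold for the full pencil with relative error $O(\epsilon)$, and the first entry of $g$ is $O(\epsilon x)$. Since $A-fB\preceq CI$, the first inner step reaches the boundary. It has $s^TBs=O(\Delta)$, so the radius reaches $\Delta$ after $O(1)$ steps.

Each such step decreases $x$ by an amount of order $\Delta_k$ and multiplies $u$ by
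$$1+\frac{\Delta_k}{\|g\|}(1+\mu b_1)=1-\frac{\Delta_k}{\Delta}(1+O(\epsilon)).$$
This factor lies in $[-1,1]$, and in $[-\frac12,\frac12]$ once $\Delta_k=\Delta$. So when $x$ first drops below $\Delta/\epsilon$, we have $|u|\le2^{-c/\Delta}$. Take $\Delta=c'/\log(1/\delta)$ with $c'$ small. Then $|u|\le\delta^{2M}$, for a constant $M$ as large as we wish.

While $\delta^2\le|x|\le\Delta/\epsilon$ and $|u|\le\delta^M$, the first inner step and its residual differ by at most $\delta^{M-C}$ from their values at $u=0$. At $u=0$ the inner problem is one-dimensional, with positive curvature. So for large $M$ the inner iteration ends in its first step.

After $O(1)$ boundary steps, the method takes perturbed Newton steps with $|x_+|\le Cx^2+\delta^3$. It reaches $|x|<\delta^2$ in $O(\log\log(1/\delta))$ steps. In each of them $\tau$ and $\mu b_1$ are bounded, so $|u|$ grows by a bounded factor and stays below $\delta^M$. The last iterate is within $B$-distance $\delta$ of $\pm v_2$. $\square$

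When $AB=BA$, the shift is a convex combination of eigenvalues. A gradient step then multiplies the $v_1$-coordinate by at least $1$ before normalization, so this damping cannot occur.

### 4.2 Jacobi-Davidson preconditioning

Put $x=B^{1/2}y$, $\hat A=B^{-1/2}AB^{-1/2}$ and $W=B^{-1}$. The flow (1) becomes
$$\dot x=-W^{-1}(\hat A-\mu I)x,\qquad\mu=\frac{x^TW^{-1}\hat Ax}{x^TW^{-1}x}.$$
The right-hand side is the correction of Olsen et al. [OJS90] for the standard eigenproblem of $\hat A$, with a fixed preconditioner $W$. It is also the projected preconditioned residual used in the Jacobi-Davidson method [SV96].

Drawing $x(0)$ from the uniform distribution on the sphere changes the singular values used in (14) only by factors $\Pi^{\pm1}$. The proof of Theorem 3.1(ii) therefore applies to this flow too, with $\operatorname{cond}(W)\le L$. We make no claim about methods with subspace acceleration, or about the unprojected direction in which $\mu$ is replaced by the Rayleigh quotient.

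## 5 Conclusion and future work

On the ellipsoid with the Euclidean metric, a Gaussian start brings the gradient flow below $\lambda_2$ in time $O(L)$ for commuting $L$-regular pencils, but time $\exp(L^c)$ may not suffice for general ones. The cause is the shift introduced by the orthogonal projector. The same shift can make the truncated-CG trust-region method, under a binding radius limit, approach a wrong eigenvector to accuracy $\delta$ with probability $\Omega(1/\log(1/\delta))$.

Two questions remain. Our hard pencils have very large order, and we do not know whether the time can be superpolynomial in $n$ when the other parameters are polynomial in $n$. We also do not know whether a lower bound like Theorem 3.1(ii) holds for the number of matrix-vector products of the trust-region method.
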